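# Finding Borda and Positional Winners from Subset Feedback: The Budget of Randomized Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that seeks the best of $n$ arms under a positional scoring rule. It queries subsets of at most $k$ arms and observes how a population ranks them. Halpern, Hossain and Tucker-Foltz (2024) determined the budget that deterministic learners need and left the randomized case open. We answer their question. Let $d$ be the smallest query size from which the rule can be computed. For $k=d$ and $2\le j\le n$, success probability $j/n$ costs exactly $\binom nd-\binom{n-j}d$ queries. For fixed $d$ and any $k=o(n)$, we determine the asymptotically exact budget for every success probability. For $k$ linear in $n$, we determine the optimal success probability up to $O(1/n)$ in terms of a covering number. Large queries exhibit a threshold: if $k\to\infty$ and $k=o(n)$, success probability $1/d$ is asymptotically as expensive as certainty. A non-adaptive algorithm attains all these bounds.

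## 1 Introduction

In preference-based bandits, a learner repeatedly chooses a subset of alternatives, called arms, and receives feedback on how they compare (Bengs et al., 2021). In the pure exploration task with a fixed budget, it must return a best arm after a limited number of queries. The difficulty depends strongly on what "best" means. Brandt et al. (2022) showed this for feedback that may depend arbitrarily on the chosen subset. An arm that dominates every set containing it can be found by visiting few sets. A Borda-type score, in contrast, is a sum with one contribution per set, and an adversary can rewrite the contributions of all sets the learner has neglected.

In surveys, recommender systems and deliberation platforms, the feedback stems from a population of rankings, that is, from a random utility model. Overlapping sets must then give consistent answers. Halpern et al. (2024) studied this situation with idealized queries, each of which reveals the exact distribution of rankings of up to $k$ arms. Each positional scoring rule has a minimal query size $d$, with $d=2$ for the Borda rule. They showed that a deterministic learner must cover every $d$-set by a query, which takes about $M=\binom nd/\binom kd$ queries.

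For randomized learners with budget $\delta M$, they bounded the success probability from above by $\delta+1/n$. The best general guarantee was the $1/n$ of blind guessing. They solved the case of the Borda rule with three arms and posed the exact randomized query complexity as an open problem.

**Our contribution.** We use a rewriting argument, resembling that of Brandt et al., to describe everything the learner can know about the scores in the worst case. Score can be routed invisibly along chains of neglected sets. The learner therefore sees only the total score of each connected component of these sets. This yields the following results.

- A learner that can create at most $c\ge2$ components succeeds with probability at most $(c-1)/(n-1)$ in the worst case (Section 3).
- For $k=d$, we obtain the exact budget for each success probability $j/n$, and the optimal success probability up to $1/n$ for every budget. Both hold for all $n$ and all rules (Section 4).
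- For fixed $d$, we cover the other query sizes as well. With budget $\delta M$ and $k=d$, the optimal success probability tends to $1-(1-\delta)^{1/d}$. If $k\to\infty$ and $k=o(n)$, its limit stays below $1/d$ for all $\delta<1$ and equals $1$ for $\delta>1$ (Section 4).
- The results determine how many distinct sets must be pulled to identify a generalized Borda winner from noisy feedback (Section 5).

**Related work.** Bentert and Skowron (2020) identified scoring rules that can be computed from rankings of small sets, and Halpern et al. (2024) proved that there are no others. Our Lemma B.1 is a version of the parity construction in the latter paper. Borda identification from noisy duels is studied by Jamieson et al. (2015), who count samples rather than query sets. Maiti and Dey (2016) study query complexity in unweighted tournaments.

Our proofs borrow three further tools. Masking values by a random flow, so that only component sums leak, goes back to Chaum (1988). Moran et al. (1985) used Ramsey's theorem to make algorithms depend on order alone; see also Gravin et al. (2023). Our coverings rely on the method of Rödl (1985), in the fractional form due to Kahn (1996).

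## 2 Problem Formulation

The arms are $[n]=\{1,\dots,n\}$. A *profile* $p$ is a probability distribution on the rankings of $[n]$. For $Q\subseteq[n]$, let $p|_Q$ be the induced distribution on the rankings of $Q$. Given a scoring vector $\alpha\in\mathbb R^n$, the score of arm $i$ is
$$S_i(p)=\mathbb E_{\sigma\sim p}\big[\alpha_{\mathrm{rank}_\sigma(i)}\big].$$
A *winner* is an arm of maximal score. The *margin* is the difference between the two largest scores. The average score is always $\bar\alpha=\frac1n\sum_r\alpha_r$.

Since $\binom{n-r}{l-1}$ is a polynomial of degree $l-1$ in $r$, every non-constant $\alpha$ has a unique expansion
$$\alpha_r=\sum_{l=1}^d\xi_l\binom{n-r}{l-1},\qquad \xi_d\ne0,\quad 2\le d\le n.$$
We call $d$ the *order* of $\alpha$. It is the minimal query size $t^*$ of Halpern et al. An arm of rank $r$ is first in exactly $\binom{n-r}{l-1}$ sets of size $l$, so
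$$S_i(p)=\sum_{l=1}^d\xi_l\sum_{T\ni i,\ |T|=l}p(i\text{ is first in }T).\tag{1}$$
Throughout, $d\le k\le n$.

**Examples.** The Borda rule $\alpha_r=n-r$ has order $2$. With winner feedback, the generalized Borda score of Brandt et al. is an arm's average winning probability over the $k$-sets containing it. It corresponds to $\alpha_r=\binom{n-r}{k-1}/\binom{n-1}{k-1}$ and has order $k$.

**Goal.** A learner with budget $B$ is a measurable, possibly randomized procedure. It adaptively chooses $B$ sets $Q$ of size at most $k$, observes $p|_Q$ for each, and returns an arm. We seek
$$P^*(B)=\sup_{\text{learner}}\ \inf_p\ \mathbb P(\text{a winner is returned}).$$
We also seek $B^*(\rho)$, the smallest budget with which some learner succeeds with probability at least $\rho$ on every profile.

**Problem characteristics.** A $d$-set is *covered* if it is contained in some query. The uncovered $d$-sets form a hypergraph on $[n]$, and *components* always refers to its connected components. Isolated arms count as components. Maximizing over all families of $B$ queries, define:

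- $c(B)$, the largest possible number of components;
- $m(B)$, the largest possible number of arms in components of size at most $\sqrt n$;
- $j(B)$, the largest possible number of isolated arms.

Let $C_j(n,k,d)$ be the fewest queries that cover all $d$-sets meeting $[j]$. Then $j(B)$ is the largest $j$ with $C_j(n,k,d)\le B$. The deterministic query complexity is $C_n(n,k,d)$.

## 3 Lower Bounds

The first of the following bounds is sharp enough to give exact budgets. The second has an error term, but holds for profiles with an inverse polynomial margin.

**Theorem 3.1.**

(i) For every $\varepsilon>0$ there is $\Delta_0=\Delta_0(n,\alpha,\varepsilon)>0$ with the following property. For every learner with budget $B$, there is a profile of margin at least $\Delta_0$ on which it succeeds with probability at most
$$\max\Big\{\frac1n,\ \frac{c(B)-1}{n-1}\Big\}+\varepsilon .$$

(ii) For every learner with budget $B$, there is a profile of margin at least $|\xi_d|\,n^{-3d-7}$ on which it succeeds with probability at most $m(B)/n+O(n^{-1/4})$. The implied constant is absolute.

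The proof is given in Section B. It first replaces the learner by one that sees only component sums. For (i), the scores are then spread over such different scales that the sums reveal only how the worst arms of the components compare.

## 4 Algorithms

### 4.1 Partial Round Robin

By (1), the score of an isolated arm is determined by the answers, since every set of at most $d$ arms containing it lies in a query. This suggests spending the whole budget on isolating a random set of arms.

> **Algorithm 1: Partial Round Robin (PRR)**
>
> **Input:** $j\in[n]$.
>
> 1. Draw a uniformly random $j$-set $J\subseteq[n]$.
> 2. Cover all $d$-sets meeting $J$, using $C_j(n,k,d)$ queries.
> 3. Compute $S_i(p)$ for all $i\in J$ by (1).
> 4. If the largest of these scores is at least $\bar\alpha$, return an arm of $J$ attaining it. Otherwise, return a uniformly random arm outside $J$.

### 4.2 Theoretical Guarantees

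The proofs for this section are in Section C.

**Theorem 4.1.** PRR succeeds with probability at least $j/n$. For $j=1$, it succeeds with probability at least $1/(n-1)$. Moreover, for all parameters,
$$\frac{j(B)}n\le P^*(B)\le\frac{c(B)}n\le\frac{j(B)+2^B}n .$$
In particular, if $d$ is fixed and $k=\Omega(n)$, then $P^*(B)=j(B)/n+O(1/n)$, uniformly in $B$.

For queries of minimal size, the answer is explicit.

**Theorem 4.2.** Let $k=d$ and $B_j=\binom nd-\binom{n-j}d$.

(i) $B^*(j/n)=B_j$ for all $2\le j\le n$. More generally, $B^*(\rho)=B_j$ whenever $2\le j\le n-1$ and $\frac{j-1}{n-1}<\rho\le\frac jn$.

(ii) Given $B$, let $j$ be the largest element of $\{0,\dots,n-1\}$ with $B_j\le B$. If $j=0$, then $P^*(B)=1/n$. If $j=1$, then $P^*(B)=1/(n-1)$. Otherwise,
$$\frac jn\le P^*(B)\le\frac j{n-1}.$$

For $n=3$ and $d=2$, this gives $P^*(1)=1/3$ and $P^*(2)=1/2$. This is the case solved in Theorem 5 of Halpern et al.

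For $k>d$, a query may waste part of its capacity on $d$-sets that miss $J$. A linear program measures this waste. For $1\le a\le d$ and $0\le b\le k$, put
$$\pi_a(\rho)=\binom da\rho^a(1-\rho)^{d-a},\qquad h_a(b)=\binom ba\binom{k-b}{d-a}\Big/\binom kd,$$
and define
$$\Lambda_{k,d}(\rho)=\min\Big\{\sum_{b=0}^k\nu_b\ :\ \nu\ge0,\ \ \sum_{b=0}^k\nu_bh_a(b)\ge\pi_a(\rho)\ \text{ for }a=1,\dots,d\Big\}.\tag{2}$$
Further, let
$$\Lambda_{\infty,d}(\rho)=\begin{cases}d\rho\left(\dfrac{1-\rho}{1-1/d}\right)^{d-1}&\text{if }\rho<1/d,\\[2mm]1&\text{if }\rho\ge1/d.\end{cases}$$

**Theorem 4.3.** Fix $d$ and $\rho\in(0,1]$. Let $n\to\infty$ with arbitrary scoring vectors of order $d$, and write $M=\binom nd/\binom kd$.

(i) If $k$ is fixed, then $B^*(\rho)/M\to\Lambda_{k,d}(\rho)$.

(ii) If $k\to\infty$ and $k=o(n)$, then $B^*(\rho)/M\to\Lambda_{\infty,d}(\rho)$.

PRR attains both limits. They remain the same if the learner is promised a margin of at least $|\xi_d|n^{-3d-7}$.

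Inverting these functions gives the success probability for a given fraction of the deterministic budget.

**Corollary 4.4.** Let $\delta\in(0,1)$.

(i) For fixed $k$, the function $\Lambda_{k,d}$ is an increasing bijection of $[0,1]$, and $P^*(\lfloor\delta M\rfloor)\to\Lambda_{k,d}^{-1}(\delta)$. For $k=d$, the limit is $1-(1-\delta)^{1/d}$.

(ii) If $k\to\infty$ and $k=o(n)$, then $P^*(\lfloor\delta M\rfloor)$ tends to the unique $\rho\in(0,1/d)$ with $\Lambda_{\infty,d}(\rho)=\delta$.

(iii) For rules of order $2$, with $b$ ranging over the integers,
$$\Lambda_{k,2}(\rho)=\max\Big\{\frac{k(k-1)\rho(1-\rho)}{\lfloor k^2/4\rfloor},\ \max_{\frac{k-1}2\le b\le k-1}\frac{k\rho\,(2b-(k-1)\rho)}{b(b+1)}\Big\}.$$

*Table 1: The limit of $B^*(\rho)/M$ for the Borda rule. Earlier bounds placed it between $\rho$ and $1$.*

| Query size | Limit | $\rho=\frac14$ | $\rho=\frac12$ | $\rho=\frac23$ |
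|---|---|---|---|---|
| $k=2$ | $\rho(2-\rho)$ | $7/16$ | $3/4$ | $8/9$ |
| $k=3$ | $\max\{3\rho(1-\rho),\ \rho(2-\rho)\}$ | $9/16$ | $3/4$ | $8/9$ |
| $k\to\infty$, $k=o(n)$ | $4\rho(1-\rho)$ if $\rho\le\frac12$, else $1$ | $3/4$ | $1$ | $1$ |

## 5 Applications to Stochastic Settings

Suppose now that each pull of $Q$ draws a fresh ranking from $p$ and reveals its first arm in $Q$. The learner seeks the generalized Borda winner and knows a lower bound $\Delta>0$ on the margin. It may pull each set any finite number of times. Let $K^*(\rho,\Delta)$ be the fewest *distinct* sets with which it can succeed with probability at least $\rho$. This quantity matters when preparing a set, such as a questionnaire, is the expensive step.

**Corollary 5.1.**

(i) If $2\le j\le n-1$ and $\frac{j-1}{n-1}<\rho<\frac jn$, then $K^*(\rho,\Delta)=\binom nk-\binom{n-j}k$ for all sufficiently small $\Delta$.

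(ii) For fixed $k$ and $\rho\in(0,1)$, and any $\Delta\le n^{-4k-6}$,
$$K^*(\rho,\Delta)=\big(1-(1-\rho)^k+o(1)\big)\binom nk.$$

Thus, tolerating an error probability $1-\rho$ saves only a fraction $(1-\rho)^k$ of the sets visited by the RoundRobin algorithm of Brandt et al. The proof is in Section D.

## 6 Future Work

Some lower-order questions remain. For $k=d$ and a general budget, Theorem 4.2 confines $P^*(B)$ to an interval of length at most $1/n$, but does not locate it within that interval. For $k>d$, exact values for finite $n$ would include the classical covering numbers, which are unknown in general. It would also be interesting to treat orders $d$ that grow with $n$ when $k>d$, and to find the margin from which adaptivity starts to help.

## References

Bengs, V., Busa-Fekete, R., El Mesaoudi-Paul, A., and Hüllermeier, E. (2021). Preference-based online learning with dueling bandits: A survey. *Journal of Machine Learning Research*, 22.

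Bentert, M., and Skowron, P. (2020). Comparing election methods where each voter ranks only few candidates. *AAAI*.

Brandt, J., Bengs, V., Haddenhorst, B., and Hüllermeier, E. (2022). Finding optimal arms in non-stochastic combinatorial bandits with semi-bandit feedback and finite budget. arXiv:2202.04487.

Chaum, D. (1988). The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1.

Dawson, D. A., and Sankoff, D. (1967). An inequality for probabilities. *Proceedings of the American Mathematical Society*, 18.

Gravin, N., Sun, E., and Tang, Z. G. (2023). Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*.

Halpern, D., Hossain, S., and Tucker-Foltz, J. (2024). Computing voting rules with elicited incomplete votes. arXiv:2402.11104.

Jamieson, K., Katariya, S., Deshpande, A., and Nowak, R. (2015). Sparse dueling bandits. *AISTATS*.

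Kahn, J. (1996). Asymptotically good list-colorings. *Journal of Combinatorial Theory, Series A*, 73.

Kahn, J., and Kayll, P. M. (1997). Fractional v. integral covers in hypergraphs of bounded edge size. *Journal of Combinatorial Theory, Series A*, 78.

Maiti, A., and Dey, P. (2016). Query complexity of tournament solutions. arXiv:1611.06189.

Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32.

Rödl, V. (1985). On a packing and covering problem. *European Journal of Combinatorics*, 6.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $n,\ k,\ B$ | number of arms, query size, budget |
| $d,\ \xi_d$ | order and leading coefficient of $\alpha$ |
| $H_t$ | family of $d$-sets uncovered after $t$ queries |
| $e_i$ | $i$-th unit vector |
| $x(V)$ | $\sum_{i\in V}x_i$ |
| $M$ | $\binom nd/\binom kd$ |
| $D$ | $(d-1)\binom nd$ |
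| $\kappa$ | $1/(2^dnD^2)$ |

## B Proofs for Section 3

### B.1 Reduction to Component Sums

Scores and restrictions extend linearly to signed measures on rankings, and so does (1).

**Lemma B.1.** Let $T$ be a $d$-set and let $a,b\in T$ be distinct. There is a signed sum $\mu$ of $2^{d-1}$ unit point masses such that

- $\mu$ has total mass zero;
- $\mu|_Q=0$ whenever $T\not\subseteq Q$;
- $S(\mu)=|\xi_d|(e_a-e_b)$.

*Proof.* Put $T'=T\setminus\{a,b\}$. For $A\subseteq T'$, let $\sigma_A$ be the ranking
$$A\succ a\succ b\succ T'\setminus A\succ[n]\setminus T,$$
with each block in increasing order. Let $\sigma'_A$ be the same ranking with $a$ and $b$ exchanged. Set
$$\mu=\operatorname{sign}(\xi_d)\sum_{A\subseteq T'}(-1)^{|A|}\big(\delta_{\sigma_A}-\delta_{\sigma'_A}\big).$$

If $Q$ misses $a$ or $b$, each bracket restricts to zero. If $Q$ misses some $i\in T'$, the terms for $A\not\ni i$ and $A\cup\{i\}$ cancel. Hence only the set $T$ contributes to (1). The first arm of $T$ differs between $\sigma_A$ and $\sigma'_A$ only when $A=\emptyset$, which gives the stated scores. ∎

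Let $G$ be the multigraph on $[n]$ that has an edge $f=(T,a)$ from $\min T$ to $a$ for every $d$-set $T$ and every $a\in T\setminus\{\min T\}$. It is connected and has $D$ edges. The edges that belong to a family $H$ of $d$-sets have the same components as $H$. For a flow $z\in\mathbb R^D$, put
$$Lz=\sum_{f=(T,a)}z_f\,(e_a-e_{\min T}).$$
Let $\mu_f$ be the measure of Lemma B.1 for $T$, $a$ and $b=\min T$.

We define a base profile $p_0$ as follows. Choose uniformly among the $2^{d-1}D$ rankings that occur in the $\mu_f$, counted with repetition. Then apply a uniformly random cyclic shift to the names of the arms. Each arm has a uniform rank under $p_0$, and each occurrence contributes mass at least $1/(2^{d-1}nD)$ to its own ranking. Therefore, if $\|z\|_\infty\le2D$, then
$$p(z)=p_0+\kappa\sum_fz_f\mu_f$$
is a profile, and its scores are $\bar\alpha\mathbf 1+\kappa|\xi_d|Lz$.

In the *sum game*, a vector $x\in\mathbb R^n$ of losses is hidden. A *player* adaptively chooses $B$ query sets. At the start and after each query, it is told $x(V)$ for every current component $V$. It succeeds if it returns an arm of minimal loss.

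**Lemma B.2.** Let $0<\eta\le1/(4n)$. For every learner, there is a player with the same budget and the following property. For each $x$ with $\|x\|_1\le\eta$, there is a random profile $p_x$ such that

- the scores of $p_x$ equal $-\kappa|\xi_d|x$ up to a common additive constant;
- the output of the learner on $p_x$ and the output of the player on $x$ are within total variation distance $4nD\eta$.

*Proof.* **Step 1: The profile.** Fix a spanning tree of $G$. Given values $w$ on the edges outside the tree and a zero-sum vector $v$, there is a unique flow $z(w,v)$ that extends $w$ and satisfies $Lz(w,v)=v$. Summing over one side of a tree edge shows that this edge carries at most $\|w\|_1+\|v\|_1$ in absolute value.

Put $v=\frac{x([n])}n\mathbf 1-x$, so that $\|v\|_1\le2\eta$. Let $w$ have independent uniform coordinates in $[-1,1]$, and set $p_x=p(z(w,v))$. This is a profile with the required scores.

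**Step 2: The player.** The player draws $w^0$ with the same law as $w$, sets $z^0=z(w^0,0)$ and $v^0=0$, and runs the learner. It copies the learner's $t$-th query $Q_t$. From the sums it receives, it computes the vector $v^t$ obtained by averaging $v$ within each component of $H_t$.

The difference $v^t-v^{t-1}$ sums to zero on each component of $H_{t-1}$. Routing it along a canonical spanning forest gives a flow $u^t$, supported on the edges of $H_{t-1}$, with
$$Lu^t=v^t-v^{t-1},\qquad\|u^t\|_\infty\le\|v^t-v^{t-1}\|_1\le4\eta.$$
The player sets $z^t=z^{t-1}+u^t$ and answers the query with $p(z^t)|_{Q_t}$. At the end it returns the learner's output. For $\|x\|_1>\eta$, where $p(z^t)$ might not be a profile, it uses $p_0$ whenever that happens.

For the analysis, define $u^{B+1}$ in the same way with $v^{B+1}=v$. Put $z^*=z^B+u^{B+1}$, so that $Lz^*=v$. The components change at most $n-1$ times, so at most $n$ of the $u^t$ are nonzero. All the flows are thus within $4n\eta\le1$ of $z^0$ in each coordinate, and they define valid profiles.

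**Step 3: Comparison.** The flow $z^*-z^t$ is supported on the edges of $H_t$, and no member of $H_t$ lies in $Q_t$. By Lemma B.1, $p(z^*)|_{Q_t}=p(z^t)|_{Q_t}$. The simulated run is therefore exactly the learner's run on $p(z^*)$.

Write $z^*=z(w^*,v)$, and fix $x$ and the learner's random seed. The shift $w^*-w^0$ depends only on the sequence of queries. This sequence takes finitely many values, and by the previous paragraph it is determined by $w^*$. Hence $w^0\mapsto w^*$ is an injective, piecewise translation.

Consequently, $w^*$ is uniform on a set of the same volume as the cube. Its total variation distance from $w$ equals the probability that it lies outside the cube. This is at most $\mathbb P(\|w^0\|_\infty>1-4n\eta)\le4nD\eta$. ∎

### B.2 Proof of Theorem 3.1 (i)

The next lemma bounds what can be inferred from the order of the worst arms.

**Lemma B.3.** List the arms in uniformly random order, and let $V_1,\dots,V_c$ be a partition of $[n]$ with $c\ge2$. Let $\mathcal O$ be the event that the first members of $V_1,\dots,V_c$ appear in this order. Then, for every arm $o$,
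$$\mathbb P(o\text{ is last}\mid\mathcal O)\le\frac{c-1}{n-1}.$$

*Proof.* Put $W_l=V_l\cup\dots\cup V_c$ and $N_l=|W_l|$. The event $\mathcal O$ says that, for each $l<c$, the first member of $W_l$ lies in $V_l$. The $l$-th of these conditions is independent of the relative order of $W_{l+1}$. Hence
$$\mathbb P(\mathcal O)=\prod_{l<c}\frac{|V_l|}{N_l}.$$
Given that $o$ is last, the other arms are uniformly ordered, so
$$\mathbb P(\mathcal O\mid o\text{ is last})=\prod_{l<c}\frac{|V_l\setminus\{o\}|}{|W_l\setminus\{o\}|}\le\prod_{l<c}\frac{|V_l|}{N_l-1}.$$
Now $N_1=n$ and $N_l\ge c-l+1$. Bayes' rule gives
$$\mathbb P(o\text{ is last}\mid\mathcal O)\le\frac1n\prod_{l<c}\frac{N_l}{N_l-1}\le\frac1{n-1}\prod_{l=2}^{c-1}\frac{c-l+1}{c-l}=\frac{c-1}{n-1}.\qquad∎$$

*Proof of Theorem 3.1 (i).* Fix $0<\lambda\le1/(8n)$, and take the player of Lemma B.2 for $\eta=2\lambda$. The *outcome* of a run is the pair $\omega=(H,o)$ consisting of the final uncovered family and the output. The set $\Omega$ of possible outcomes has at most $n2^{2^n}$ elements, and each of them has at most $c(B)$ components.

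**Step 1: Only the final sums matter.** Let $V_1,\dots,V_c$ be the components of $H$. Suppose that, for some seed, the run on $x$ has outcome $\omega$. Every component seen during the run is a union of some of the $V_l$. The run is thus identical on any $x'$ with the same sums on the $V_l$. Hence there is a function $F_\omega$ with values in $[0,1]$ such that
$$\mathbb P(\omega\mid x)=F_\omega\big(x(V_1),\dots,x(V_c)\big).$$

**Step 2: Only the worst arms matter.** Given distinct positive integers $\ell_1,\dots,\ell_n$, called *levels*, draw $x_i=\lambda^{\ell_i}U_i$ with independent $U_i$ uniform on $[\frac12,1]$. Then $\|x\|_1\le2\lambda$, and a higher level means a smaller loss.

Write $\ell(V)=\min_{i\in V}\ell_i$. We have $x(V)=\lambda^{\ell(V)}(U+\zeta)$, where $U$ is uniform on $[\frac12,1]$ and $\zeta\in[0,2\lambda]$ is independent of $U$. Dropping $\zeta$ changes this law by at most $4\lambda$ in total variation, and different components are independent. With
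$$\Phi_\omega(b_1,\dots,b_c)=\mathbb E\,F_\omega(\lambda^{b_1}U_1,\dots,\lambda^{b_c}U_c),$$
we obtain
$$\big|\mathbb P(\omega\mid\ell)-\Phi_\omega(\ell(V_1),\dots,\ell(V_c))\big|\le4n\lambda.$$

**Step 3: Only their order matters.** For $c\le n$, colour each $c$-subset of $\mathbb N$ by the list of the integers $\lfloor\Phi_\omega(b)/\lambda\rfloor$. Here $\omega$ ranges over the outcomes with $c$ components, and $b$ over the $c!$ arrangements of the subset, indexed by order pattern. The number of colours is bounded in terms of $n$ and $\lambda$.

By the finite Ramsey theorem, there are $R=R(n,\lambda)$ and an $n$-set $I\subseteq[R]$ in which any two subsets of equal size have the same colour. For a bijection $\ell:[n]\to I$, let $\tau_\omega(\ell)$ be the order pattern of $(\ell(V_1),\dots,\ell(V_c))$. There are then numbers $\varphi_\omega(\tau)\ge0$ with
$$\big|\mathbb P(\omega\mid\ell)-\varphi_\omega(\tau_\omega(\ell))\big|\le5n\lambda.\tag{3}$$

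**Step 4: Conclusion.** Choose the bijection $\ell$ uniformly at random, and put $\beta=\max\{1/n,(c(B)-1)/(n-1)\}\le1$. Given $\tau_\omega(\ell)$, any fixed arm has the highest level with probability at most $\beta$. For $c\ge2$ this is Lemma B.3, with the arms listed by increasing level. For $c=1$ it holds by symmetry. Applying (3) twice,
$$\begin{aligned}\mathbb P(\text{success})&=\sum_{\omega=(H,o)}\mathbb E\big[\mathbb P(\omega\mid\ell)\,\mathbf 1\{\ell_o=\max I\}\big]\\&\le\beta\sum_\omega\mathbb E\,\varphi_\omega(\tau_\omega(\ell))+5n\lambda|\Omega|\ \le\ \beta+10n\lambda|\Omega|.\end{aligned}$$

By Lemma B.2 and averaging, there is a fixed profile on which the learner succeeds with probability at most $\beta+10n\lambda|\Omega|+8nD\lambda$. Its margin is at least $\kappa|\xi_d|\lambda^R/4$. Choosing $\lambda$ small in terms of $n$, $d$ and $\varepsilon$ completes the proof. ∎

### B.3 Proof of Theorem 3.1 (ii)

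Set $s=\lfloor\sqrt n\rfloor$, $\varepsilon=n^{-1/4}$, $\theta=n^{-2}$ and $\eta=1/(4n^2D)$. Take the player of Lemma B.2. We measure losses in units of $\eta/n$, so that all vectors in $[-1,1]^n$ are admissible. The estimates below hold for each fixed seed of the player.

Under $\mathbb P_0$, the losses are independent. Each equals $0$ with probability $1-\varepsilon$ and is otherwise uniform on $(0,1]$. The law $\mathbb P_i$ is the same except that $x_i=-\theta$, which makes $i$ the unique best arm.

Let $E_i$ be the event that $i$ is returned or ends in a component of size at most $s$. Then
$$\sum_i\mathbb P_0(E_i)\le m(B)+1.\tag{4}$$
Let $\tau$ be the first time at which the component of $i$ has size at most $s$, with $\tau=B+1$ if this never happens. Let $V$ be the component of $i$ at time $\tau-1$, so that $|V|>s$.

**Claim 1.** Under $\mathbb P_i$, all arms in $V\setminus\{i\}$ have loss zero with probability at most $(1-\varepsilon)^s$.

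*Proof.* Condition on the multiset of the other $n-1$ losses. Reveal them in the order in which their arms leave the component of $i$. Break ties by index, and reveal the arms that never leave at the end.

At any time, the multiset and the losses outside the component of $i$ determine all sums seen so far. They therefore determine which arm is revealed next. Hence the revealed sequence is a uniformly random arrangement of the multiset. Without the conditioning, it is an i.i.d. sequence. The set $V\setminus\{i\}$ contains the last $s$ arms revealed, which proves the claim. ∎

**Claim 2.** Let $A$ be the event that $E_i$ holds, some arm of $V\setminus\{i\}$ has positive loss, and no loss lies in $(0,\theta]$. Then $\mathbb P_i(A)\le\mathbb P_0(E_i\mid x_i=0)$.

*Proof.* On $A$, let $h$ be the arm of smallest index in $V\setminus\{i\}$ with positive loss. Raise $x_i$ from $-\theta$ to $0$, and lower $x_h$ by $\theta$. The arms $i$ and $h$ share a component up to time $\tau-1$, so all sums up to that time are unchanged. The $\tau$-th query is then unchanged as well, or the output if $\tau=B+1$.

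Thus $E_i$ still holds, and $\tau$, $V$ and the set of arms with positive loss are the same as before. In particular, $h$ can be recovered from the new vector, so the map is injective. For each fixed set of arms with positive loss, it is a piecewise translation of uniformly distributed coordinates. It therefore preserves probability. ∎

Since $\mathbb P_0(E_i\mid x_i=0)\le\mathbb P_0(E_i)+\varepsilon$, the two claims give
$$\mathbb P_i(\text{success})\le\mathbb P_i(E_i)\le\mathbb P_0(E_i)+\varepsilon+(1-\varepsilon)^s+n\theta.$$
Averaging over $i$ and using (4) bounds the player's success probability by $m(B)/n+O(n^{-1/4})$. Lemma B.2 adds $4nD\eta=1/n$. All profiles involved have margin at least
$$\kappa|\xi_d|\,\frac{\theta\eta}n=\frac{|\xi_d|}{2^{d+2}n^6D^3}\ge|\xi_d|\,n^{-3d-7},$$
where we used $D\le(d-1)n^d/d!$. Averaging yields one such profile on which the bound holds. ∎

## C Proofs for Section 4

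### C.1 Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* A winner has score at least $\bar\alpha$, so PRR succeeds whenever $J$ contains one. This has probability at least $j/n$.

Now let $j=1$. If all scores are equal, every output is correct. Otherwise, some arm has score below $\bar\alpha$. When that arm is drawn, PRR succeeds with probability at least $1/(n-1)$. The total is at least $\frac1n+\frac1{n(n-1)}=\frac1{n-1}$.

Theorem 3.1 (i) gives $P^*(B)\le c(B)/n$, because $(c-1)/(n-1)\le c/n$ for $c\le n$.

Call two arms *twins* if they lie in exactly the same queries. There are at most $2^B$ twin classes. Let $i$ belong to an uncovered set $T$, and let $i'\notin T$ be a twin of $i$. Then $(T\setminus\{i\})\cup\{i'\}$ is uncovered and meets $T$. Every component with more than one arm is thus a union of twin classes, and $c(B)\le j(B)+2^B$.

Finally, let $d$ be fixed and $k=\Omega(n)$. Split the arms into $O(1)$ cells of size at most $\lfloor k/d\rfloor$. The unions of at most $d$ cells cover all $d$-sets. Hence either $B=O(1)$, or $j(B)=n$ and $P^*(B)=1$. ∎

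*Proof of Theorem 4.2.* For $k=d$, we have $C_j(n,k,d)=B_j$. All achievability claims therefore follow from Theorem 4.1, together with blind guessing for $j=0$.

Two sets of sizes $a$ and $b$ that share one element have no $d$-subset in common, so $\binom ad+\binom bd\le\binom{a+b-1}d$. By induction, a $d$-uniform hypergraph on $[n]$ with $c$ components has at most $\binom{n-c+1}d$ edges. Each query covers at most one $d$-set. Hence
$$c(B)\ge j+1\quad\Longrightarrow\quad B\ge B_j.\tag{5}$$

In (ii), this gives $c(B)\le j+1$, and Theorem 3.1 (i) yields the upper bounds.

In (i), a success probability above $(j-1)/(n-1)$ with $j\ge2$ forces $c(B)\ge j+1$, so (5) applies. Note that $j/n>(j-1)/(n-1)$ for $j<n$. Success probability $1$ forces $c(B)=n$, and hence $B\ge\binom nd=B_n$. ∎

### C.2 Proof of Theorem 4.3

We use the following published result.

**Lemma C.1** (Kahn, 1996; see also Kahn and Kayll, 1997). For every $r$ and $\varepsilon>0$, there is $\gamma>0$ with the following property. Let a finite hypergraph with edges of size at most $r$ have nonnegative edge weights of total $W$. Suppose that the edges through each vertex have total weight at least $1$, and the edges through any two distinct vertices have total weight at most $\gamma$. Then the vertices can be covered by at most $(1+\varepsilon)W$ edges.

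By linear programming duality,
$$\Lambda_{k,d}(\rho)=\max\Big\{\sum_{a=1}^dy_a\pi_a(\rho)\ :\ y\ge0,\ \ \sum_{a=1}^dy_ah_a(b)\le1\ \text{ for }b=0,\dots,k\Big\}.\tag{6}$$
Choosing $d$ out of $k$ independent trials shows that
$$\mathbb E\,h_a(\mathrm{Bin}(k,\beta))=\pi_a(\beta)\qquad\text{for all }\beta\in[0,1].\tag{7}$$

**Part 1: Necessity.** Suppose that a learner with budget $B$ succeeds with probability at least $\rho$ on all profiles with the stated margin. By Theorem 3.1 (ii), some family of $B$ queries places a set $J$ of $(\rho-o(1))n$ arms in components of size at most $\sqrt n$. At most $n\cdot n^{(d-1)/2}=o(n^d)$ uncovered $d$-sets meet $J$.

Fix $y\ge0$, and give weight $y_a$ to each $d$-set with exactly $a\ge1$ arms in $J$. The covered weight is $\binom nd\big(\sum_ay_a\pi_a(\rho)+o(1)\big)$. One query covers weight at most $\binom kd\max_b\sum_ay_ah_a(b)$. Thus
$$\frac BM\,\max_b\sum_ay_ah_a(b)\ge\sum_ay_a\pi_a(\rho)-o(1).\tag{8}$$
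For fixed $k$, an optimal $y$ in (6) gives $\liminf B/M\ge\Lambda_{k,d}(\rho)$.

For $k\to\infty$, put $\beta^*=\max\{\rho,1/d\}$ and
$$g(\beta)=\beta\Big(1-\frac\beta{d\beta^*}\Big)^{d-1}=\beta\Big((1-\beta)+\Big(1-\frac1{d\beta^*}\Big)\beta\Big)^{d-1}.$$
Expanding the second form shows that $g=\sum_{a=1}^dy_a\pi_a$ for some $y\ge0$. Differentiating the first form shows that $g$ is maximal on $[0,1]$ at $\beta^*$. Comparing sampling with and without replacement gives $|h_a(b)-\pi_a(b/k)|\le d^2/k$. Hence (8) yields
$$\liminf\frac BM\ge\frac{g(\rho)}{g(\beta^*)}=\Lambda_{\infty,d}(\rho).$$

**Part 2: Sufficiency for fixed $k$.** Let $j=\lceil\rho n\rceil$. By Theorem 4.1, it suffices to bound $C_j(n,k,d)$. Take an optimal $\nu$ in (2), which necessarily has $\nu_0=0$. If $\rho=1$, take $\nu_k=1$ and all other entries zero.

The *type* of a set is the size of its intersection with $[j]$. For each $b$, spread weight $(1+\varepsilon)\nu_bM$ evenly over the $k$-sets of type $b$. By symmetry and double counting, the $k$-sets containing a given $d$-set of type $a\ge1$ have total weight
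$$(1+\varepsilon)\,\frac{\binom nd\sum_b\nu_bh_a(b)}{\binom ja\binom{n-j}{d-a}}.$$
By the constraints in (2), this is at least $1$ for large $n$.

Each type in use has $\Theta(n^k)$ members, so each $k$-set has weight $O(n^{d-k})$. Two distinct $d$-sets lie together in $O(n^{k-d-1})$ sets of size $k$, whose total weight is $O(1/n)$.

Apply Lemma C.1 with $r=\binom kd$, taking the $d$-sets that meet $[j]$ as vertices and the $k$-sets as edges. Letting $\varepsilon\to0$ gives
$$\limsup_{n\to\infty}\ C_{\lceil\rho n\rceil}(n,k,d)/M\le\Lambda_{k,d}(\rho).\tag{9}$$

**Part 3: Sufficiency for growing $k$.** Fix $k_0\ge d$. We first show that $\Lambda_{k_0,d}(\rho)\le\Lambda_{\infty,d}(\rho)$. Let
$$\nu_b=\Lambda_{\infty,d}(\rho)\,\mathbb P(\mathrm{Bin}(k_0,\beta^*)=b).$$
By (7), this is feasible if $\pi_a(\rho)\le\Lambda_{\infty,d}(\rho)\,\pi_a(\beta^*)$ for all $a\ge1$. For $\rho\ge1/d$, equality holds. For $\rho<1/d$, the ratio $\pi_a(\rho)/\pi_a(1/d)$ decreases in $a$ and equals $\Lambda_{\infty,d}(\rho)$ at $a=1$.

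We now use the standard blow-up of a covering. Split $[n]$ into consecutive cells of size $\lfloor k/k_0\rfloor$, of which the last may be smaller. The number of cells is $N\sim k_0n/k$, which tends to infinity. The first $\lceil\rho N\rceil$ cells contain the first $\lceil\rho n\rceil$ arms. A $d$-set meets at most $d$ cells, and any $k_0$ cells fit into one query. By (9),
$$C_{\lceil\rho n\rceil}(n,k,d)\le C_{\lceil\rho N\rceil}(N,k_0,d)\le\big(\Lambda_{\infty,d}(\rho)+o(1)\big)\,\frac{k_0^d}{d!\binom{k_0}d}\Big(\frac nk\Big)^d.$$
Since $M\sim(n/k)^d$, letting $k_0\to\infty$ completes the proof. ∎

### C.3 Proof of Corollary 4.4

The feasible region of (6) does not depend on $\rho$, and it is bounded because $h_a(a)>0$. Hence $\Lambda_{k,d}$ is the maximum of finitely many polynomials in $\rho$, all of which vanish at $0$. It is positive for $\rho>0$, since $y=\mathbf 1$ is feasible. It equals $1$ at $\rho=1$, and it is nondecreasing by Theorem 4.3.

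If it were constant on an interval, one of these polynomials would be a positive constant, which is impossible. Thus $\Lambda_{k,d}$ is an increasing bijection of $[0,1]$. Likewise, $\Lambda_{\infty,d}$ increases from $0$ to $1$ on $[0,1/d]$.

Let $\Lambda$ be the relevant function. By Theorem 4.3, $\Lambda(\rho)<\delta$ implies $P^*(\lfloor\delta M\rfloor)\ge\rho$ for large $n$. Similarly, $\Lambda(\rho)>\delta$ implies $P^*(\lfloor\delta M\rfloor)\le\rho$ for large $n$. This proves the limits in (i) and (ii). For $k=d$, we have $h_a(b)=\mathbf 1\{a=b\}$, so $\Lambda_{d,d}(\rho)=1-(1-\rho)^d$.

For (iii), the function $g=y_1h_1+y_2h_2$ is a polynomial of degree at most two with
$$g(0)=0,\qquad g(1)=2y_1/k,\qquad g(k)=y_2.$$
By (7), its objective value in (6) is $\mathbb E\,g(\mathrm{Bin}(k,\rho))$. A nonzero vertex of the feasible region is of one of three kinds.

- If $y_1=0$, then $y=(0,1)$. This is dominated by the feasible point $(1,1)$.
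- If $y_2=0$, then $g(x)=x(k-x)/\lfloor k^2/4\rfloor$.
- Otherwise, $1-g$ has two roots in $[k]$. It is positive at $0$ and nonnegative on $[k]$, so the roots are consecutive integers $b$ and $b+1$. Hence $g(x)=x(2b+1-x)/(b(b+1))$, as in the inequality of Dawson and Sankoff (1967). This polynomial is feasible exactly when $g(k)\ge0$, that is, when $b\ge(k-1)/2$.

Taking expectations gives the stated formula. ∎

## D Proof for Section 5

*Proof of Corollary 5.1.* One exact query to $Q$ allows any number of pulls of $Q$ to be simulated. Theorem 3.1 therefore applies, with $B$ the number of distinct sets. Here $d=k$ and $\xi_k=1/\binom{n-1}{k-1}\ge n^{1-k}$. The lower bound in (i) follows from Theorem 3.1 (i) and (5), with $\varepsilon<\rho-\frac{j-1}{n-1}$. The lower bound in (ii) follows from Theorem 4.3.

For the upper bounds, use the given $j$ in (i), and $j=\lfloor\rho n\rfloor+1$ in (ii). Put $\gamma=1-\rho n/j>0$. Draw a uniformly random $j$-set $J$, and pull each of the $\binom nk-\binom{n-j}k$ sets of size $k$ that meet $J$ exactly
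$$N=\Big\lceil\frac{2\ln(2n/\gamma)}{\Delta^2\binom{n-1}{k-1}}\Big\rceil$$
times. Return the arm of $J$ with the highest empirical score.

The empirical score of an arm in $J$ is an average of $N\binom{n-1}{k-1}$ independent indicators, and its mean is the true score. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ all these scores have error less than $\Delta/2$, whatever $J$ is. The learner thus succeeds with probability at least $(1-\gamma)j/n=\rho$. ∎
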